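\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\av}{\mathrm{av}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On Bipolar Sensing Matrices with an Optimal Number of Rows and a Constant Number of Random Bits per Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random bipolar $p\times m$ sensing matrix that is generated from $O(p)$ bits is constructed. With probability at least $1-1/m$, it has the RIP (Restricted Isometry Property) of order $S$ with constant $\delta$ for $p=O(\delta^{-2}S\ln(em/S))$. For fixed $\delta$, this number of rows is optimal up to a constant factor, and $R$ times as many rows reduce the number of bits by a factor $R^{1-o(1)}$, for large $R\le S$.
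\end{abstract}

\section{Introduction}

A $p\times m$ matrix of independent signs has the Restricted Isometry Property (RIP) of order $S$ when $p$ is a large multiple of
\[
L\defeq S\ln(em/S)
\]
\cite{CT}, \cite{BDDW}. No matrix does better by more than a constant factor \cite{FPRU}. A sensor, however, needs $pm$ bits to store such a matrix. Wadayama \cite{W} proposed to use the codewords of a random binary linear code as columns, so that $O(p\log m)$ bits suffice. He proved the RIP for $p=O(S^2\log m)$ and attributed the loss to the limited randomness. This raises the question of how short the description can be if there is to be no loss.

For the ensemble of \cite{W}, some loss is unavoidable. It is essentially a randomly subsampled Hadamard matrix, which needs $\Theta(L\log S)$ rows when $S$ and $m/S$ exceed a fixed power of $\log m$ \cite{BLLMR}, \cite{BIK}. Other ensembles achieve $p=O(L)$ with $O(L\log L)$ bits \cite{KMN} or with $O(L\log S)$ bits \cite{Rao}; see also \cite{BFMM}. The bound of Rao \cite{Rao} is the best one known to us. Deterministic constructions need polynomially more rows \cite{DeVore}, \cite{BDFKK}, and the recent construction of \cite{KM} reaches $S=p^{2/3-o(1)}$.

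This paper removes the logarithmic factor from the description length. For all $S$ and $m$ and every fixed RIP constant, we construct a bipolar matrix with $O(L)$ rows from $O(L)$ random bits (Theorem \ref{main}). Each entry can be computed from these bits in polynomial time. If $RL$ rows are allowed, where $R\le S$ is large, then $L/R^{1-o(1)}$ bits suffice (Theorem \ref{tradeoff}). If $S\le m^{1-\gamma}$ for a fixed $\gamma>0$, then $O(\log^2m)$ further bits give the RIP in any fixed orthonormal basis (Theorem \ref{universal}).

The usual proof of the RIP shows that each fixed vector is distorted with probability $e^{-\Omega(L)}$. In such a proof, the event that a few measurements are very large has to be made as unlikely as any other. We use the fact that a violation on few rows is already visible on few columns, which also underlies \cite{Bourgain} and \cite{HR}. Our matrix is an entrywise product of independent layers. Layer $j$ controls sets of $p/2^j$ rows and costs about $p/2^j$ bits, so the costs form a geometric series. The difficulty is that each scale can, by itself, use up a constant fraction of the permitted distortion. We show that the scales cannot do so simultaneously, by passing a symmetric mean over sets of columns from one scale to the next.

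\section{Preliminaries}

\subsection{Notation}
We write $[a,b]$ for a set of consecutive integers and $||x||_0$ for the size of the support of $x$. The symbol $||x||_{(k)}$ denotes the $\ell_2$-norm of the $k$ entries of $x$ that are largest in magnitude. The norm of a matrix is its operator norm. The number $u$ clipped at $\tau$ is $[u]_\tau\defeq\max\{-\tau,\min\{u,\tau\}\}$. Throughout, $m\ge2$, $S\in[1,m]$, and
\begin{equation}
h(k)\defeq k\ln(em/k),\qquad \Delta\defeq\ln(em/S),\qquad L=h(S).
\end{equation}
The function $h$ is increasing for $k\le m$. It satisfies $k\le h(k)$, $h(k+1)\le 2h(k)$ and $\binom mk\le e^{h(k)}$.

\subsection{Restricted isometry property}
\begin{definition}
For $\Phi\in\R^{p\times m}$, the {\em RIP constant} $\delta_S(\Phi)$ is the maximum of $\bigl|\,||\Phi x||_2^2-1\bigr|$ over unit vectors $x$ with $||x||_0\le S$. The matrix $\Phi$ is {\em bipolar} if all of its entries are $\pm1/\sqrt p$.
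\hfill\qed
\end{definition}
If $\delta_{2S}(\Phi)<\sqrt2-1$, then $\ell_1$-minimization recovers every $S$-sparse vector $x$ from $\Phi x$ \cite{Candes}.

\subsection{Relation between RIP constants of different orders}
The next lemma is known \cite{KZ}. For $k=2$ it gives the incoherence bound on which \cite{W} is based.
\begin{lemma}\label{orders}
If the columns of $\Phi$ are unit vectors and $2\le k\le S$, then $\delta_S(\Phi)\le\frac{S-1}{k-1}\delta_k(\Phi)$. A proof is included in the Appendix.
\hfill\qed
\end{lemma}

\subsection{Pseudorandom tools}
We use four known constructions. In each of them, any output symbol can be computed in time polynomial in the lengths of the seed and of the index of that symbol.

{\em (T1) Limited independence.} For $w\ge q\lceil\log_2m\rceil$, there is a linear map $c:\F_2^w\to\F_2^m$ such that any $q$ or fewer coordinates of $c(\omega)$ are independent and uniform when $\omega$ is uniform. (Evaluate a random polynomial of degree less than $q$ at $m$ points of a binary field, and keep one bit of each value.)

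{\em (T2) Small bias} \cite{NN}. From $O(\log(N/\epsilon))$ random bits one can generate $N$ bits such that, for every $u$, each pattern on any $u$ positions has probability within $\epsilon$ of $2^{-u}$.

{\em (T3) Expander walks} \cite{HLW}. From $O(w+Vb)$ random bits one can generate $W_1,\ldots,W_V\in\F_2^{2w}$ such that
\[
\Pr[W_v\in E_v\mbox{ for all }v\in Q]\le 2^{-(b-1)|Q|}
\]
for all $Q\subset[1,V]$ and all sets $E_v$ of density at most $2^{-b}$. (Take a random walk on a power of a constant-degree expander whose nontrivial normalized eigenvalues are at most $2^{-b}$ in magnitude.)

{\em (T4) Unbalanced lossless expanders} \cite[Sec.~7]{CRVW}. Let $p$ be a power of two and $1\le t\le p/4$. There are maps $g_1,\ldots,g_D:[1,p]\to[1,V]$ with
\[
\max\{D,\,V/t\}\le 2^{O((\log\log(p/t))^3)}
\]
such that $|\bigcup_y g_y(I)|\ge D|I|/2$ whenever $|I|\le t$. In particular, $|g_y(I)|\ge|I|/2$ for some $y$.

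\section{Construction of sensing matrices from layers of codewords}

\subsection{Parameters}
Let $p$ be a power of two, and assume that $R\defeq p/L$ is at least a large constant $R_0$. If $p\ge m$, then $m$ columns of a Hadamard matrix give a bipolar isometry without any randomness. We therefore assume $p<m$. Put
\begin{equation}
n_j\defeq p/2^j,\qquad K_j\defeq j^4n_j,\qquad j_0\defeq\lfloor\log_2R\rfloor ,
\end{equation}
so that $L\le n_{j_0}<2L$. Only indices $j\ge j_0$ occur below, and thus $j$ may always be assumed large. In particular, $K_{j+1}\le\frac9{16}K_j$.

Let $J$ be the smallest $j\ge j_0$ with $jn_j\le2\ln(em)$. This inequality fails for $j=j_0$ and holds for $j=\log_2p$. Hence $J>j_0$, $n_J\ge1$, and
\begin{equation}\label{jn}
jn_j>2\ln(em)\quad\mbox{for } j\in[j_0,J-1].
\end{equation}
Since $\ln(em)=\Delta+\ln S$ and $\ln S\le\ln p\le J+n_J$, we also have $(J-2)n_J\le2\Delta+2J$. It follows that
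\begin{equation}\label{nJ}
n_J\le4\Delta .
\end{equation}
For $j\in[j_0,J-1]$, let $k_j$ be the largest $k\in[1,S]$ with $h(k)\le K_j$. It exists by (\ref{jn}), and it is nonincreasing in $j$.

\subsection{Construction of the sensing matrix}
In each layer, a shared random string assigns a list of codewords to every row, and a short selector picks one codeword from the list. The use of a long shared string with short fresh seeds follows \cite{NZ}. The combination of hashing with expander walks follows \cite{LLSZ}.

\begin{definition}\label{construction}
For $j\in[j_0,J-1]$, put
\begin{equation}
n=n_j,\quad \tau=j^8,\quad q=6\tau^2,\quad b=\tau^4,\quad t=\lceil n/\tau^2\rceil,\quad w=\max\{q\lceil\log_2m\rceil,2b\}.
\end{equation}
Identify $\F_2^w$ with the field of order $2^w$, and regard $\F_2^{2b}$ as a subset of it. Take $c$ from (T1) and $g_1,\ldots,g_D$ from (T4). The {\em layer} $A^{(j)}\in\{\pm1\}^{p\times m}$ is generated as follows.
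\begin{enumerate}
\item Draw $D$ independent walks $W^1,\ldots,W^D$ by (T3), and set $(\xi_i,\zeta_i)=\sum_{y=1}^DW^y_{g_y(i)}\in\F_2^w\times\F_2^w$ for $i\in[1,p]$.
\item Independently, draw {\em selectors} $s_1,\ldots,s_p\in\F_2^{2b}$ by (T2) with $\epsilon=2^{-4nb}$.
\item Let row $i$ of $A^{(j)}$ be $(-1)^{c(\xi_i+s_i\zeta_i)}$, where the power is taken coordinatewise.
\end{enumerate}
Let $A$ be the entrywise product of independent layers $A^{(j_0)},\ldots,A^{(J-1)}$. The sensing matrix is $\Phi\defeq A/\sqrt p$.
\hfill\qed
\end{definition}

Because the maps $c$ are linear, the columns of $\Phi$ are bipolar images of codewords of a binary linear code, as in \cite{W}. Here the generator matrix is pseudorandom, and only $m$ prescribed messages are encoded.

\begin{lemma}\label{bits}
The matrix $A$ is generated from at most $L\cdot2^{O((\log\log R)^3)}$ random bits.\\
(Proof) Layer $j$ uses $O(D(w+Vb)+nb+\log p)$ bits. Since $p/t\le2^j\tau^2$, both $D$ and $V/n$ are at most $2^{O(\log^3j)}$. By (\ref{jn}), both $w$ and $\log p$ are at most $nj^{O(1)}$. Thus the layer uses at most $p\,2^{-j+O(\log^3j)}$ bits. The sum of these bounds over $j\ge j_0$ is at most a constant times the first one.
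\hfill\qed
\end{lemma}

By (T2), the selectors of any $n$ or fewer rows take each joint value with probability
\begin{equation}\label{selectors}
(1\pm2^{-2nb})\times\mbox{(its probability under the uniform distribution)}.
\end{equation}
The next lemma shows that almost all of the lists are representative of the whole code.

\begin{lemma}\label{sampling}
Fix a layer and functions $F_1,\ldots,F_p$ on $\{\pm1\}^m$ with $0\le F_i\le2^{b/2}$. Call $i$ {\em exceptional} if
\[
\Bigl|E_sF_i\bigl((-1)^{c(\xi_i+s\zeta_i)}\bigr)-E_\omega F_i\bigl((-1)^{c(\omega)}\bigr)\Bigr|>1,
\]
where $s\in\F_2^{2b}$ and $\omega\in\F_2^w$ are uniform. With probability at least $1-2^{-n\tau^2/4}$ over the walks, fewer than $n/\tau^2$ indices are exceptional.\\
(Proof) If $(\xi,\zeta)$ is uniform, the $2^{2b}$ points $\xi+s\zeta$ are uniform and pairwise independent. By Chebyshev's inequality, the pairs $(\xi,\zeta)$ that make a given $i$ exceptional have density at most $2^b/2^{2b}=2^{-b}$.

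Fix a set $I$ of $t$ indices. By (T4), some $g_y$ is injective on a subset of $I$ of size at least $t/2$. Condition on all walks other than $W^y$. An index $i$ is then exceptional only if $W^y_{g_y(i)}$ lies in a fixed set of density at most $2^{-b}$. By (T3), all indices in $I$ are exceptional with probability at most $2^{-(b-1)t/2}$. There are at most $(e2^j\tau^2)^t\le4^{jt}$ sets $I$, and
\[
4^{jt}2^{-(b-1)t/2}\le2^{-bt/4}\le2^{-n\tau^2/4}.
\]
Outside this event, at most $t-1<n/\tau^2$ indices are exceptional.
\hfill\qed
\end{lemma}

\subsection{Analysis of a single layer}
We analyze $Y\defeq AU$ for a fixed orthogonal matrix $U\in\R^{m\times m}$. The main theorem needs only the case in which $U$ is the identity. Every probability estimate below concerns one layer and holds for arbitrary fixed values of the others. The estimates therefore remain valid if $A$ is multiplied entrywise by a further independent sign matrix.

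Two finite sets of test vectors are used. For $j\in[j_0,J]$, let
\[
\mathcal Z_j\defeq\{z\in(2\sqrt p)^{-1}\mathbb Z^p:\ ||z||_0\le n_j,\ ||z||_2\le1\}.
\]
Rounding toward zero maps any $n_j$-sparse unit vector to a member of $\mathcal Z_j$ at distance at most $1/2$, without enlarging its support. For each $k$-set $\Lambda\subset[1,m]$, take a $1/4$-net of size at most $9^k$ of the unit sphere of $\R^\Lambda$, together with the vector $x_\Lambda\defeq1_\Lambda/\sqrt k$. Let $\mathcal X_k$ be the union of these sets. It is checked in the Appendix that
\begin{equation}\label{nets}
|\mathcal Z_j|\le e^{2jn_j},\qquad|\mathcal X_k|\le e^{4h(k)}.
\end{equation}

For $j<J$ and $z\in\mathcal Z_j$, let $z\up$ retain the $n_{j+1}$ entries of $z$ that are largest in magnitude, with ties broken by index. Let $z\dn\defeq z-z\up$. Then $z\up\in\mathcal Z_{j+1}$ and $||z\dn||_\infty^2\le2/n_j$, so that
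\begin{equation}\label{flat}
\sqrt{K_j}\,||z\dn||_\infty\le2j^2 .
\end{equation}
Finally, with $\tau=j^8$ as before, define
\[
T_j(v,x)\defeq\sum_{i=1}^pv_i\,[(Yx)_i]_\tau,\qquad \beta_k\defeq\sqrt{\ln(em/k)} .
\]

\begin{lemma}\label{layer}
Let $j\in[j_0,J-1]$. With probability at least $1-3e^{-4jn_j}$, the following hold for all $z\in\mathcal Z_j$.
\begin{enumerate}
\item[(a)] $T_j(z\dn,x)\le10\sqrt{K_j}$ for all $x\in\mathcal X_{k_j}$.
\item[(b)] For all $k\in[k_j,S]$, with $\theta=\beta_k\sqrt{k_j}$,
\[
\sum_{|\Lambda|=k_j}\nu(\Lambda)\,e^{\theta T_j(z\dn,x_\Lambda)}\le\exp\bigl(\theta^2||z\dn||_2^2/2+8jn_j\bigr),
\]
where $\nu$ is the probability distribution on $k_j$-sets proportional to $\exp(\theta\,(z\up)^TYx_\Lambda)$.
\end{enumerate}
(Proof) Write $n=n_j$ and $K=K_j$, and fix the other layers. Consider the triples $(z,x,\theta)$ in which $z\in\mathcal Z_j$, $x\in\mathcal X_{k_j}$, and $\theta$ is either $\sqrt K$ or one of the values in (b). Each such $\theta$ is at most $\sqrt K$. By (\ref{jn}) and (\ref{nets}), there are at most $e^{3jn+4K}\le e^{5K}$ triples.

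For a given triple, let $u_i=\theta z\dn_i$. By (\ref{flat}), $|u_i|\le\tau$. Regard
\[
F_i=\exp\bigl(u_i[(Yx)_i]_\tau\bigr)\le e^{\tau^2}\le2^{b/2}
\]
as a function of row $i$ of layer $j$. If this row is $(-1)^{c(\omega)}$ with $\omega$ uniform, then $(Yx)_i$ is a sum of $q$-wise independent signs with a unit coefficient vector. Its even moments of order at most $q$ are bounded by those of a standard Gaussian. Expanding $e^a\le2\cosh a$ in a power series, we obtain
\[
E_\omega F_i\le2e^{u_i^2/2}+2\sum_{l>q}\frac{\tau^{2l}}{l!}\le2e^{u_i^2/2}+1 .
\]
Hence $E_sF_i\le4e^{u_i^2/2}$ unless $i$ is exceptional.

By Lemma \ref{sampling}, except with probability $e^{5K}2^{-n\tau^2/4}\le e^{-4K}$, every triple has fewer than $n/\tau^2$ exceptional indices. Fix walks with this property. The supports of $z\up$ and $z\dn$ are disjoint and contain at most $n$ indices in total. Condition on the selectors on the support of $z\up$. By (\ref{selectors}), the selectors on the support of $z\dn$ then take each value with at most twice its uniform probability. There are at most $n/2$ of them, and so
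\begin{equation}\label{mgf}
E\bigl[e^{\theta T_j(z\dn,x)}\bigm|(s_i)_{i\in\mathrm{supp}(z\up)}\bigr]\le2\cdot4^{n/2}e^{n}e^{\theta^2||z\dn||_2^2/2}\le\exp\bigl(\theta^2||z\dn||_2^2/2+3n\bigr).
\end{equation}

Take $\theta=\sqrt K$ in (\ref{mgf}). By Markov's inequality, (a) fails with probability at most $e^{5K}e^{K/2+3n-10K}\le e^{-4K}$.

In (b), the distribution $\nu$ is determined by the selectors on which (\ref{mgf}) is conditioned. The expectation of the sum in (b) is therefore bounded by the right-hand side of (\ref{mgf}). There are at most $e^{3jn}$ pairs $(z,k)$, so (b) fails with probability at most $e^{3jn}e^{3n-8jn}\le e^{-4jn}$. Adding the three failure probabilities proves the lemma.
\hfill\qed
\end{lemma}

By (\ref{jn}), we have $3e^{-4jn_j}\le3e^{-3j}/m$. Thus the conclusions of Lemma \ref{layer} hold for all layers with probability at least $1-1/(2m)$.

\subsection{Analysis of submatrices based on symmetric means}
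The argument of this subsection is deterministic. It starts from the condition
\begin{equation}\label{columns}
||y||_{(n_J)}\le\kappa\sqrt\Delta\quad\mbox{for every column $y$ of $Y$},
\end{equation}
where $\kappa\ge2$ is a constant. If $U$ is the identity, then (\ref{columns}) holds with $\kappa=2$ by (\ref{nJ}). Put $C_1\defeq250\kappa$, and take $R_0$ so large that $j_0\ge4C_1$.

\begin{lemma}\label{submatrix}
Assume (\ref{columns}) and the conclusions of Lemma \ref{layer} for all layers. Then, for all $j\ge j_0$ and $k\le S$, every submatrix of $Y$ with at most $n_j$ rows and at most $k$ columns has norm at most
\begin{equation}\label{subbound}
C_1\bigl(\sqrt{h(k)}+\sqrt{K_j}\bigr).
\end{equation}
(Proof) For $j\ge J$, condition (\ref{columns}) bounds the Frobenius norm by $\kappa\sqrt{k\Delta}\le\kappa\sqrt{h(k)}$. We proceed by downward induction. Let $j<J$, and assume (\ref{subbound}) for all larger indices.

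{\em Step 1: removal of the clipping.} Let $l\in[j,J-1]$ and $z\in\mathcal Z_l$. We claim that, for $0\le\theta\le\sqrt{K_l}$ and every $k_l$-sparse unit vector $x$,
\begin{equation}\label{unclip}
\theta\,\bigl|(z\dn)^TYx-T_l(z\dn,x)\bigr|\le n_l .
\end{equation}
Let $n'=n_{l+\lceil10\log_2l\rceil}$, so that $n_l/(2l^{10})\le n'\le n_l/l^{10}$. If $n'<1$, then (\ref{columns}) gives
\[
(Yx)_i^2\le\kappa^2\Delta k_l\le\kappa^2K_l\le2\kappa^2l^{14}\le l^{16},
\]
and no entry is clipped. If $n'\ge1$, the induction hypothesis gives $||Yx||_{(n')}\le2C_1\sqrt{K_l}$. Each entry outside the largest $n'$ has square at most $4C_1^2K_l/n'\le8C_1^2l^{14}\le l^{16}$ and is not clipped. By (\ref{flat}) and the Cauchy--Schwarz inequality, the left-hand side of (\ref{unclip}) is at most
\[
2l^2\sqrt{n'}\cdot2C_1\sqrt{K_l}\le4C_1n_l/l\le n_l.
\]

From (\ref{unclip}) with $\theta=\sqrt{K_l}$ and Lemma \ref{layer}(a), we get $(z\dn)^TYx\le11\sqrt{K_l}$ on $\mathcal X_{k_l}$. Passing from the $1/4$-nets to the spheres gives
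\begin{equation}\label{few}
||Y^Tz\dn||_{(k_l)}\le15\sqrt{K_l}.
\end{equation}

{\em Step 2: symmetric means.} For $v\in\R^p$, define
\begin{equation}
M_k(v)\defeq\Biggl(\binom mk^{-1}\sum_{|\Lambda|=k}\exp(v^TY1_\Lambda)\Biggr)^{1/k}.
\end{equation}
This is the $k$-th symmetric mean of the $m$ positive numbers $\exp((Y^Tv)_a)$. By Maclaurin's inequality \cite{HLP}, it is nonincreasing in $k$.

Let $l$ and $z$ be as in Step 1, and suppose that $k_l<k\le S$. Lemma \ref{layer}(b) and (\ref{unclip}) give
\[
M_{k_l}(\beta_kz)\le M_{k_l}(\beta_kz\up)\exp\bigl(\beta_k^2||z\dn||_2^2/2+9ln_l/k_l\bigr).
\]
To bound the last term, note that $k_l<S$ implies $h(k_l)>K_l/2\ge2L/2^l$. With $\rho=S/k_l$, we also have $h(k_l)\le L(1+\ln\rho)/\rho\le2L/\sqrt\rho$. Hence $\rho\le4^l$ and $\ln(em/k_l)=\Delta+\ln\rho\le3l\Delta$. It follows that
\[
\frac{9ln_l}{k_l}=\frac{9K_l}{l^3k_l}\le\frac{18\ln(em/k_l)}{l^3}\le\frac{54\Delta}{l^2},
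\]
and therefore
\begin{equation}\label{step}
M_{k_l}(\beta_kz)\le M_{k_l}(\beta_kz\up)\exp\bigl(\beta_k^2||z\dn||_2^2/2+54\Delta/l^2\bigr).
\end{equation}

{\em Step 3: combination of the scales.} Fix $z\in\mathcal Z_j$. Define $z^{(j)}=z$ and, for $l\in[j,J-1]$,
\[
z^{(l+1)}=(z^{(l)})\up,\qquad d_l=(z^{(l)})\dn.
\]
The $d_l$ have disjoint supports, so $\sum_l||d_l||_2^2\le1$. For $y\in\R^m$, let $\av_k(y)$ be the mean of its $k$ largest entries, taken with their signs.

Fix $k\le S$. Let $r$ be the smallest index in $[j,J-1]$ with $k_r<k$, and let $r=J$ if there is none. We have $k>k_r\ge k_{r+1}\ge\cdots$, so Maclaurin's inequality and (\ref{step}) can be applied alternately for $l=r,\ldots,J-1$. At the end of this chain, (\ref{columns}) bounds every symmetric mean of $\beta_kz^{(J)}$ by $\exp(\kappa\beta_k\sqrt\Delta)$. Since $\Delta\le\beta_k^2$ and $\sum_{l\ge j_0}54/l^2\le1$, we obtain
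\[
M_k(\beta_kz^{(r)})\le\exp\bigl((\kappa+3/2)\beta_k^2\bigr).
\]
Keep only the largest term in the definition of $M_k$, and use $\binom mk^{1/k}\le\exp(\beta_k^2)$. This yields
\[
\av_k(Y^Tz^{(r)})\le(\kappa+5/2)\beta_k\le3\kappa\beta_k .
\]
Now $z=z^{(r)}+\sum_{l=j}^{r-1}d_l$, and $\av_k$ is subadditive. Hence the $k$-th largest entry of $Y^Tz$ is at most
\begin{equation}\label{order}
3\kappa\beta_k+\sum_{l\in[j,J-1]:\ k\le k_l}\av_k(|Y^Td_l|).
\end{equation}

{\em Step 4: summation over the columns.} We have $\sum_{k'\le k}\beta_{k'}^2\le2h(k)$. Hardy's inequality \cite{HLP} and (\ref{few}) give
\[
\sum_{k'\le k_l}\av_{k'}(|Y^Td_l|)^2\le4\,||Y^Td_l||_{(k_l)}^2\le900K_l .
\]
By (\ref{order}) and the triangle inequality, the positive part of $Y^Tz$ satisfies
\[
||(Y^Tz)_+||_{(k)}\le5\kappa\sqrt{h(k)}+30\sum_{l\ge j}\sqrt{K_l}\le5\kappa\sqrt{h(k)}+120\sqrt{K_j}.
\]
The same bound holds for $-z$, so including the negative part costs a factor $2$. Passing from $\mathcal Z_j$ to all $n_j$-sparse unit vectors costs another factor $2$. Since $\kappa\ge2$, this proves (\ref{subbound}).
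\hfill\qed
\end{lemma}

\subsection{RIP of the sensing matrix}
Lemma \ref{submatrix} controls the large measurements. The remaining measurements are controlled by the first layer alone. Below, $C_2,C_3,\ldots$ are absolute constants.

\begin{lemma}\label{bulk}
Let $B=\sqrt R$. With probability at least $1-2e^{-4L}$, every $x\in\mathcal X_S$ satisfies
\begin{equation}
\Bigl|\sum_{i=1}^p\min\{(Yx)_i^2,B\}-p\Bigr|\le C_2LB .
\end{equation}
(Proof) Use layer $j_0$, for which $n$ is even and $L\le n<2L$. Fix the other layers and $x$, and let $f_i=\min\{(Yx)_i^2,B\}$. By $4$-wise independence, $1-3/B\le E_\omega f_i\le1$ and $E_\omega f_i^2\le3$.

Apply Lemma \ref{sampling} to the functions $Bf_i$ and to the functions $f_i^2$. Both are at most $R\le2^{b/2}$. Except with probability $2\cdot2^{-n\tau^2/4}\le e^{-8L}$, at most $L$ indices are exceptional for either choice. Since $p=LB^2$, we then have
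\[
\Bigl|\sum_iE_sf_i-p\Bigr|\le4p/B+LB=5LB,\qquad\sum_iE_sf_i^2\le4p+LB^2=5p .
\]
Fix such walks, and let $Z=\sum_i(f_i-E_sf_i)$. For independent uniform selectors, the moment form of Bernstein's inequality gives
\[
(EZ^n)^{1/n}\le C_3\bigl(\sqrt{5np}+nB\bigr)\le6C_3LB .
\]
The power $Z^n$ is a sum of $p^n$ products. Each product involves at most $n$ selectors and is at most $B^n$ in magnitude. By (\ref{selectors}), using the actual selectors changes $EZ^n$ by at most $(pB2^{-2b})^n\le L^n$. Thus $EZ^n\le(C_4LB)^n$, and $|Z|>e^8C_4LB$ has probability at most $e^{-8L}$. A union bound over the at most $e^{4L}$ vectors $x$ completes the proof.
\hfill\qed
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{main}
There are absolute constants $C$ and $R_0$ with the following property. Let $m\ge2$, $S\in[1,m]$ and $L=S\ln(em/S)$. Let $p=RL$ be a power of two with $R\ge R_0$. Then a bipolar $p\times m$ matrix $\Phi$ can be generated from
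\begin{equation}\label{seed}
\ell\le L\cdot2^{C(\log\log R)^3}=O(p)
\end{equation}
random bits so that
\begin{equation}
\delta_S(\Phi)\le C\sqrt{L/p}
\end{equation}
with probability at least $1-1/m$. Each entry of $\Phi$ is computable from these bits in time polynomial in $\ell$ and $\log(mp)$.\\
(Proof) Take $\Phi$ from Definition \ref{construction}. The claims on the description follow from Lemma \ref{bits} and (T1)--(T4).

Let $U$ be the identity. The conclusions of Lemmas \ref{submatrix} and \ref{bulk} both hold except with probability $1/(2m)+2e^{-4L}\le3/(4m)$. Let $x\in\mathcal X_S$ and $n=n_{j_0}$. Since $L\le K_{j_0}$, Lemma \ref{submatrix} gives
\[
||Yx||_{(n)}^2\le4C_1^2j_0^4\,n<nB .
\]
Thus fewer than $n$ of the numbers $(Yx)_i^2$ exceed $B$, and their sum is at most $nB\le2LB$. By Lemma \ref{bulk},
\[
\bigl|\,||Yx||_2^2-p\bigr|\le(C_2+2)LB=(C_2+2)\,p/\sqrt R .
\]
The maximum of the absolute value of a quadratic form on a unit sphere is at most twice its maximum on a $1/4$-net. Hence $\delta_S(Y/\sqrt p)\le2(C_2+2)/\sqrt R$.
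\hfill\qed
\end{theorem}

In particular, any RIP constant $\delta\in(0,1)$ is attained with $p=O(\delta^{-2}L)$ rows and $O(p)$ bits. Applying the theorem at order $2S\le m$ gives $\ell_1$-recovery of all $S$-sparse vectors from $O(L)$ measurements and $O(L)$ stored bits.

\subsection{Shorter descriptions and other bases}
The bound (\ref{seed}) grows very slowly as the RIP constant decreases. Lemma \ref{orders} turns this into a tradeoff between rows and bits.

\begin{theorem}\label{tradeoff}
For each $\delta\in(0,1)$ there are constants $R_\delta$ and $C_\delta$ with the following property. If $p=RL$ is a power of two and $R_\delta\le R\le S$, then a bipolar $p\times m$ matrix $\Phi$ can be generated from at most
\begin{equation}
(L/R)\cdot2^{C_\delta(\log\log R)^3}
\end{equation}
random bits so that $\delta_S(\Phi)\le\delta$ with probability at least $1-1/m$.\\
(Proof) Let $Q=\eta R/\ln R$, where $\eta>0$ is small in terms of $\delta$. Choose $R_\delta$ so large that $Q\ge1$. Put $k=\max\{2,\lceil S/Q\rceil\}$. Then $k\le S$ and $S/Q\le k\le2S/Q$, so
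\[
L/Q\le h(k)\le2(L/Q)(1+\ln Q).
\]
Consequently, $R/2\le p/h(k)\le R^2$. Apply Theorem \ref{main} at order $k$. The number of bits is at most $h(k)2^{O((\log\log R)^3)}$, as required. By Lemma \ref{orders},
\[
\delta_S(\Phi)\le2Q\,\delta_k(\Phi)\le2C\sqrt{2Q(1+\ln Q)/R}\le\delta
\]
if $\eta$ is small enough.
\hfill\qed
\end{theorem}

At $R=S$, Theorem \ref{tradeoff} has the quadratic number of rows of \cite{W}, but it uses only $S^{o(1)}\log m$ bits.

A matrix of independent signs also works for signals that are sparse in any fixed basis. The next theorem retains this property.

\begin{theorem}\label{universal}
Fix $\gamma\in(0,1)$ and assume $S\le m^{1-\gamma}$. Allow $O(\log^2m)$ further random bits in Theorem \ref{main}, and let $R_0$ depend on $\gamma$. Then the distribution of $\Phi$ can be chosen so that, for every fixed orthogonal matrix $U$,
\begin{equation}
\Pr\bigl[\delta_S(\Phi U)\le C\sqrt{L/p}\,\bigr]\ge1-1/m .
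\end{equation}
(Proof) Let $q_*$ be the smallest even integer that is at least $7\ln(em)$. Multiply $A$ entrywise by an independent sign matrix whose $pm$ entries are $q_*$-wise independent. By (T1), this costs $O(\log^2m)$ bits.

Let $z\in\mathcal Z_J$, and let $y$ be a column of $Y=AU$. Given the layers, $z^Ty$ is a linear form in the new signs whose coefficient vector has norm at most one. Its moment of order $q_*$ is at most $q_*^{q_*/2}$, so
\[
\Pr\bigl[|z^Ty|\ge e\sqrt{q_*}\bigr]\le(em)^{-7}.
\]
By (\ref{nets}) and the definition of $J$, there are at most $m(em)^4$ pairs $(z,y)$. Except with probability $(em)^{-2}$, every column therefore satisfies $||y||_{(n_J)}\le2e\sqrt{q_*}$. Since $\Delta\ge\gamma\ln(em)$, this gives (\ref{columns}) with $\kappa=17/\sqrt\gamma$. The rest of the proof of Theorem \ref{main} applies to $Y$ without change.
\hfill\qed
\end{theorem}

\section{Concluding remarks}

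A compact representation need not cost more than a constant factor in the number of measurements. A bipolar matrix with the optimal order of rows can be stored in a constant number of bits per row, instead of the $\log_2m$ bits per row of a generator matrix. Our constants are far too large for practical use, and we have not tried to reduce them.

Suppose that a distribution on $p\times m$ matrices with $p<m$ distorts each fixed vector with probability at most $e^{-L}$. It must use at least $L$ bits, because each of its matrices has a nonzero kernel. Theorem \ref{main} thus matches the shortest description that the standard reduction from the Johnson--Lindenstrauss lemma \cite{BDDW} could give, and Theorem \ref{tradeoff} goes below it. We do not obtain a Johnson--Lindenstrauss distribution with the optimal seed length sought in \cite{KMN}.

We also prove no lower bound on the number of bits needed for the RIP itself. We do not know whether $o(L)$ bits suffice for $O(L)$ rows, with entries that can be computed efficiently.

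\section*{Appendix}

\subsection*{Proof of Lemma \ref{orders}}
The matrix $G=\Phi^T\Phi-I$ has zero diagonal. Let $x$ be supported in a set of size $S$, and let $x'$ be its restriction to a uniformly random $k$-subset of that set. Then
\[
E[x'^TGx']=\frac{k(k-1)}{S(S-1)}\,x^TGx,\qquad E||x'||_2^2=\frac kS\,||x||_2^2 .
\]
The lemma follows by averaging the inequality $|x'^TGx'|\le\delta_k(\Phi)||x'||_2^2$.
\hfill\qed

\subsection*{Proof of (\ref{nets})}
Write $n=n_j$. The support of $z\in\mathcal Z_j$ lies in one of at most $(e2^j)^n$ sets of size $n$. On this set, $2\sqrt p\,z$ is an integer vector of $\ell_1$-norm at most $N=\lfloor2^{j/2+1}n\rfloor$. The number of such vectors is at most
\[
2^n\binom{n+N}{n}\le\bigl(2e(1+2^{j/2+1})\bigr)^n .
\]
Hence $|\mathcal Z_j|\le(45\cdot2^{3j/2})^n\le e^{2jn}$ for large $j$. Finally, $|\mathcal X_k|\le\binom mk10^k\le e^{4h(k)}$.
\hfill\qed

\end{document}
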